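\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bB}{\mathbf B}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multiplicative Stochastic Gradient Descent for All Time:\\ A Fourth Moment Threshold for Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multiplicative Stochastic Gradient Descent (M-SGD) replaces the minibatch by random weights with the same mean and covariance, on the premise that nothing else about the noise matters. We determine when this premise survives the transitions between local minima. Let $\gamma$ be the step size and let $\kappa=|\E\sum w_i^3|+\E\sum w_i^4+\operatorname{Var}(\sum w_i^2)$. For every smooth confining objective and nondegenerate gradient noise, M-SGD and Gaussian SGD are within $\kappa\gamma^{-1-o(1)}+O(e^{-1/\gamma})$ of each other at all iterations. The distance is total variation after blurring by one step. Nothing is assumed about the critical points, and the exponent does not depend on the dimension. The exponent is sharp: if $\kappa\gg\gamma\log(1/\gamma)$, the two algorithms can settle in different wells. Consequently no nonnegative weights have the Gaussian long-run behavior on all problems, while Gaussian or Rademacher weights have it as soon as the sample size exceeds $\gamma^{-1-\delta}$.
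\end{abstract}
\noindent\textbf{Keywords:} Multiplicative Stochastic Gradient Descent, universality, metastability, uniform-in-time bounds, Lipschitz stratification

\section{Introduction}
Stochastic Gradient Descent (SGD) minimizes an objective $g(x)=\E\, l(x,u)$ by following noisy gradients. The noise is widely credited with moving the algorithm out of some local minima and into others. To find which features of the noise are responsible, Wu et al.~\cite{wu} introduced Multiplicative Stochastic Gradient Descent (M-SGD). Its online version is
\begin{equation}\label{msgd}
x_{k+1}=x_k-\gamma\sum_{i=1}^n w_{i,k}\nabla l(x_k,u_{i,k}),\qquad k=0,1,2,\dots
\end{equation}
The data $u_{i,k}$ are fresh at each step. The weights are arbitrary, except that they have the mean and covariance of a minibatch of size $m$. Very different weights generalized equally well in the experiments of~\cite{wu}, which suggests that only the covariance matters.

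Bhattacharya and Jiang~\cite{bj} studied this as a universality problem. They proved that the error in one step of \eqref{msgd} is asymptotically Gaussian. They also compared $K=T/\gamma$ steps with Gaussian SGD and with a diffusion, for fixed $T$. For nonconvex $g$ they need $m\ge3^K$, or $m\ge K^2$ for nonnegative weights. Their stated goal is to understand escape from local minima, and they ask whether the algorithm can be adjusted to improve the dependence on $T$.

An escape takes $e^{c/\gamma}$ steps. We therefore ask for which weights M-SGD has the law of Gaussian SGD at \emph{every} iteration: before the first escape, during the transitions, and in equilibrium. The answer depends on one number $\kappa$, built from the moments of the weights up to order four. Universality holds on every smooth confining objective if $\kappa\le\gamma^{1+\delta}$ (Theorem~\ref{thm:main}). It fails on a double well if $\kappa\gg\gamma\log(1/\gamma)$ (Theorem~\ref{thm:lower}).

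Earlier comparisons between SGD and Gaussian models hold on a fixed horizon~\cite{lte,hu}, under strong convexity~\cite{feng,liwang}, or for $O(\gamma^{-2})$ steps near a manifold of minima~\cite{lwa}. The closest positive result is that of Cheng et al.~\cite{cheng}. It is uniform in time and allows nonconvex objectives and non-Gaussian, state dependent noise. Its constants are exponential in the inverse temperature, however, and for SGD they are of size $e^{C/\gamma}$. In the other direction, Azizian et al.~\cite{azizian} express the long-run mass of each critical component through the whole cumulant generating function of the noise. Their work already indicates that higher cumulants matter. It determines those masses up to a factor $e^{o(1/\gamma)}$, so it cannot show that two laws agree or locate the threshold.

Our proof starts from a principle known for finite Markov chains: small \emph{relative} changes in a kernel cause small changes in the stationary law, however slowly the chain mixes~\cite{ocinneide,solan,thiede}. The price is the number of states. We prove a version for all times and for a continuous state space. We then show that on any smooth objective Gaussian SGD effectively has only $\gamma^{-o(1)}$ states (Theorem~\ref{thm:states}). That step uses Lipschitz stratifications, which were applied to deterministic subgradient methods in~\cite{laisong,chzhen}.

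\section{Preliminaries}
The dimension $p$ and the minibatch size $m\ge1$ are fixed. The sample size $n\ge\max(m,2)$ and the law of the weights may depend on $\gamma$. Put $\sigma(x)=(\operatorname{Cov}(\nabla l(x,u))/m)^{1/2}$. We compare \eqref{msgd} with Gaussian SGD,
\begin{equation}\label{gsgd}
y_{k+1}=y_k-\gamma\nabla g(y_k)+\gamma\sigma(y_k)Z_k,\qquad y_0=x_0,
\end{equation}
where the $Z_k$ are independent $N(0,I)$ vectors. The law of $x_k$ may be discrete, so we use total variation at the resolution of one step:
\[
d_\gamma(X,Y)=d_{TV}(X+\gamma Z,\;Y+\gamma Z),\qquad Z\sim N(0,I)\text{ independent of }X,Y.
\]

\begin{assumption}\label{a1}
The objective $g$ is $C^\infty$, and $x\cdot\nabla g(x)\ge c_0(|x|+|\nabla g(x)|^2)$ for $|x|\ge R_0$, where $c_0>0$ and $R_0\ge2$.
\end{assumption}
\begin{remark}
Inside the ball of radius $R_0$ the objective is arbitrary. It may have degenerate saddles, singular sets of minima and infinitely many wells.
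\end{remark}
\begin{assumption}\label{a2}
The data are iid, $\E\nabla l(x,u)=\nabla g(x)$, and $|\nabla l(x,u)-\nabla g(x)|\le C_0$. The matrix $\sigma(x)$ is positive definite and $C^\infty$ in $x$.
\end{assumption}
\begin{assumption}\label{a3}
The weight vectors are iid copies of $W=(w_1,\dots,w_n)$, independent of the data, with
\[
\E w_i=\frac1n,\qquad \operatorname{Var}w_i=\frac{n-m}{mn^2},\qquad \operatorname{Cov}(w_i,w_j)=-\frac{n-m}{mn^2(n-1)}\quad(i\ne j).
\]
Moreover $\Pb(\sum_i w_i^2>t)\le e^{-c_0nt}$ for $t\ge C_0$.
\end{assumption}
The mean and covariance are those of~\cite{bj}. The tail condition holds for both classes of weights considered there (Examples~\ref{ex1} and~\ref{ex2}). Write $\mu_j=\sum_iw_i^j$. Then $\mu_1=1$ almost surely and $\E\mu_2=1/m$. Define
\[
\kappa=|\E\mu_3|+\E\mu_4+\operatorname{Var}\mu_2 .
\]
Since $\mu_2^2/n\le\mu_4\le\mu_2^2$, we have
\begin{equation}\label{kap}
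\frac1{m^2n}\le\kappa\le C.
\end{equation}

We call two random vectors $\zeta,\zeta'$ \emph{$(\eps,A)$-close} if $|\E F(\zeta)-\E F(\zeta')|\le\eps$ for every $F\in C^6(\R^p)$ such that $|\nabla^jF(z)|\le e^{A|z|}$ for $3\le j\le6$. This forces their first two moments to agree.

The constants $c,C$ may change from line to line. They never depend on $\gamma$, $n$ or the iteration, and they depend on the weights only through the constants in Assumption~\ref{a3}. We write $\|\cdot\|$ for the supremum norm and the associated operator norm.

\section{Main Results}
\subsection{The Distance of the M-SGD Error from a Gaussian}
Since $\mu_1=1$, the iteration \eqref{msgd} has the form
\begin{equation}\label{general}
x_{k+1}=x_k-\gamma\nabla g(x_k)+\gamma\zeta_k .
\end{equation}
Given the past and $x_k=x$, the error $\zeta_k$ has the law of $\zeta(x)=\sum_iw_i(\nabla g(x)-\nabla l(x,u_i))$.

\begin{theorem}\label{thm:one}
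Let Assumptions~\ref{a2} and~\ref{a3} hold. There is $C_*$ such that, for every $A>0$, every $n\ge C_*A^2$ and every $x$, the vectors $\zeta(x)$ and $\sigma(x)Z$ are $(C_A\kappa,A)$-close.
\end{theorem}
All proofs are in the Appendix.

\subsection{Bounds for M-SGD at All Times}
\subsubsection{The Universal Regime}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. For all $\delta,R>0$ there are $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $|x_0|\le R$,
\[
\sup_{k\ge0}d_\gamma(x_k,y_k)\le C\big(\kappa\,\gamma^{-1-\delta}+e^{-1/\gamma}\big).
\]
\end{theorem}
Thus, when $\kappa\le\gamma^{1+2\delta}$, the two algorithms occupy each well with asymptotically the same probability at every time. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:one} and the next result, which does not use the multiplicative structure.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{a1} hold, and let $\sigma$ be bounded, positive definite and $C^\infty$. For all $\delta,R>0$ there are $A,C,\gamma_0>0$ with the following property. Suppose that $\gamma\le\gamma_0$, that $|x_0|\le R$, and that \eqref{general} is a Markov chain whose error $\zeta(x)$ is $(\eps,A)$-close to $\sigma(x)Z$ for every $x$. Then
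\[
\sup_{k\ge0}d_\gamma(x_k,y_k)\le C\big(\eps\gamma^{-1-\delta}+e^{-1/\gamma}\big).
\]
\end{theorem}
The constants depend on $g$ and $\sigma$ only through $c_0$, $R_0$, $\sup|\sigma|$, and bounds on $\sigma^{-1}$ and on finitely many derivatives of $g$ and $\sigma$ in a fixed ball.

The gradient structure enters through the following theorem. It says that the laws reached after $\gamma^{-2}$ steps, from all possible starting points, are almost dominated by one measure of subpolynomial mass.

\begin{theorem}\label{thm:states}
Let $g$ and $\sigma>0$ be $C^\infty$ on a flat torus, and let $P$ be the kernel of \eqref{gsgd}. For every $\delta>0$ and all small $\gamma$ there is a measure $\nu$ of total mass at most $\gamma^{-\delta}$ such that, for all $x$ and all $k\ge\gamma^{-2}$, the positive part of $P^k(x,\cdot)-\nu$ has mass at most $1/100$.
\end{theorem}
Dividing the torus into cells of side $\sqrt\gamma$ would give a mass of order $\gamma^{-p/2}$. Theorem~\ref{thm:states} removes the dimension from the exponent, and it does not require reversibility.

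\subsubsection{The Non-Universal Regime}
\begin{theorem}\label{thm:lower}
Consider a sequence $\gamma\to0$ and any weights satisfying Assumption~\ref{a3} with $\kappa/(\gamma\log(1/\gamma))\to\infty$. Along a subsequence there are problems in dimension one, satisfying Assumptions~\ref{a1} and~\ref{a2} uniformly, for which $x_0=0$ and
\[
\sup_{k\ge0}d_\gamma(x_k,y_k)\to1 .
\]
The data have a fixed two-point law. The objective is a double well $g_0+\beta g_1$, where $g_0,g_1$ are fixed smooth functions and $|\beta|\le C\kappa$. In the long run, M-SGD spends a fraction $1-o(1)$ of its time in one well, and Gaussian SGD spends a fraction $1-o(1)$ in the other.
\end{theorem}
Theorem~\ref{thm:main} is uniform over this family of objectives, so its exponent $-1$ cannot be improved. By \eqref{kap}, no weights at all are universal when $n\gamma\log(1/\gamma)\to0$.

\begin{example}[Nonnegative weights]\label{ex1}
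If $w_i\ge0$, then $\mu_2\le1$, and $\mu_3\ge\mu_2^2$ by Jensen's inequality. Hence $\kappa\ge m^{-2}$, and Theorem~\ref{thm:lower} applies however large $m$ and $n$ are. This covers the minibatch, the Dirichlet weights of~\cite{bj}, and every other nonnegative scheme.
\end{example}

\begin{example}[Signed weights]\label{ex2}
The other class in~\cite{bj} is
\[
w_i=\frac1n+\sqrt{\frac{n-m}{mn(n-1)}}\,(X_i-\bar X),
\]
where the $X_i$ are iid and sub-Gaussian with variance $1$ and, without loss of generality, mean $0$. Bernstein's inequality gives the tail condition. Also $\E\mu_4+\operatorname{Var}\mu_2\asymp1/n$ and $\E\mu_3=m^{-3/2}n^{-1/2}\E X_1^3+O(1/n)$.

If $\E X_1^3=0$, as for Gaussian or Rademacher variables, then $\kappa\asymp1/n$. Universality holds for $n\ge\gamma^{-1-\delta}$ and fails for $n\le\gamma^{-1+\delta}$. These weights attain the best possible exponent. If $\E X_1^3\ne0$, then $\kappa\asymp n^{-1/2}$, and the threshold moves to $n=\gamma^{-2}$.
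\end{example}

\begin{example}[Fixed data]
In the original algorithm of~\cite{wu} the data are not refreshed and $g=n^{-1}\sum_il(\cdot,u_i)$. With the weights of Example~\ref{ex2}, the error is a sum of $n$ independent vectors of size $n^{-1/2}$. If $\E X_1^3=0$, Lindeberg replacement shows that it is $(C_A/n,A)$-close to the Gaussian with the same covariance. Theorem~\ref{thm:general} then gives universality for $n\ge\gamma^{-1-\delta}$, provided that the bounds on $g$, on $\nabla l-\nabla g$ and on this covariance are uniform in $n$.
\end{example}

\section{Discussion}
The covariance of the weights does not determine which minimum M-SGD selects, and a central limit theorem for the error does not determine it either. For instance, Gaussian weights with $n=\gamma^{-1/2}$ have an asymptotically Gaussian error and still fall under Theorem~\ref{thm:lower}. Agreement with the Gaussian through order four, to an accuracy slightly better than the step size, determines the law at all times. Signed weights therefore remove the dependence on the time horizon from the comparison with Gaussian SGD.

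Some questions remain. We do not know whether $\gamma^{-\delta}$ can be removed from Theorem~\ref{thm:main}. Our constants depend on $p$ and $m$, and they are not explicit because the proof uses a compactness argument. We compare with \eqref{gsgd} and make no claim about its continuous-time diffusion. Finally, the proof needs $\sigma>0$, so models that interpolate the data require another approach.

\section{Appendix}
Throughout, $\gamma$ is small. Auxiliary notation is local to each subsection.

\subsection*{Proof of Theorem~\ref{thm:one}}
Let $U_i=\nabla g(x)-\nabla l(x,u_i)$, let $\tau$ be the tensor of third moments of $U_1$, and let $G\sim N(0,\operatorname{Cov}U_1)$. Condition on $W$. The symbol $O^*$ hides a factor $C_A(1+\mu_2)^2e^{CA^2\mu_2}$, which bounds the exponential moments of all the sums below.

Replace the $U_i$ by independent copies of $G$, one at a time. Let $S_i$ be the sum of the other $n-1$ terms at the $i$-th replacement. Taylor's formula gives
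\[
\E F(\zeta)=\E F(\sqrt{\mu_2}G)+\tfrac16\sum_iw_i^3\,\tau\cdot\E\nabla^3F(S_i)+O^*(\mu_4).
\]
The same replacement, applied to $\nabla^3F$, gives
\[
\E\nabla^3F(S_i)=\E\nabla^3F(G/\sqrt m)+O^*\Big(\sum_j|w_j|^3+w_i^2+|\mu_2-1/m|\Big).
\]
The function $\phi(t)=\E F(\sqrt t\,G)$ has its second derivative controlled by $\nabla^4F$. Since $(\sum_j|w_j|^3)^2\le\mu_2\mu_4$, we obtain
\[
\E[F(\zeta)\mid W]=\phi(1/m)+\phi'(1/m)(\mu_2-1/m)+b\mu_3+O^*\big(\mu_4+(\mu_2-1/m)^2\big),
\]
where $b$ is deterministic and $|b|\le C_A$. Now average over $W$. The second term vanishes. On $\{\mu_2\le C_0\}$ the remainder contributes at most $C_A\kappa$. On the complement it contributes at most $C_Ae^{-cn}$ when $n\ge C_*A^2$, and this is at most $C_A\kappa$ by \eqref{kap}. \qed

\subsection*{Proofs for the Universal Regime}
Theorem~\ref{thm:main} follows from Theorems~\ref{thm:one} and~\ref{thm:general} if $n\ge C_*A^2$. Otherwise it is trivial by \eqref{kap}. Here we prove Theorem~\ref{thm:general} using Theorem~\ref{thm:states}, which is proved independently in the next subsection.

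We may assume $\eps\le\gamma^{1+\delta}$ and $A\ge1$. Let $P,Q$ be the kernels of \eqref{gsgd} and \eqref{general}, and put
\[
M=\lceil1/\gamma\rceil,\qquad \bP=P^M,\qquad \bQ=Q^M,\qquad \bB=\bP^M .
\]
We must bound $|Q^kf-P^kf|(x_0)$ when $f$ is an indicator convolved with $N(0,\gamma^2I)$. Such an $f$ satisfies $0\le f\le1$ and $\gamma^j|\nabla^jf|\le C$ for $j\le6$.

\paragraph{Reduction to a torus and an exponential horizon.}
Assumption~\ref{a1} gives $|x-\gamma\nabla g(x)|\le|x|-c_0\gamma$ for $|x|\ge R_0$. Both errors have mean zero and a bounded exponential moment. Hence, for a small fixed $\theta>0$, the function $\mathcal W(x)=e^{\theta|x|/\gamma}$ satisfies
\[
\max(P\mathcal W,Q\mathcal W)\le(1-c)\mathcal W+Ce^{\theta R_0/\gamma}.
\]
So there is a fixed ball $B_1$ containing each $x_k$ and each $y_k$ with probability at least $1-e^{-1/\gamma}$.

From any point of $B_1$, the Gaussian chain can follow a straight line to the origin in $M$ steps, paying a constant factor in probability at each step. Thus $\bP$ has a minorization on $B_1$ with constant $e^{-C/\gamma}$. By Harris' theorem with explicit constants~\cite{hm}, there is $K\le e^{C/\gamma}$ such that $P^Kf$ oscillates by at most $e^{-1/\gamma}$ on $B_1$. For $k>K$,
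\[
Q^kf-P^kf=Q^{k-K}(Q^K-P^K)f+(Q^{k-K}-P^{k-K})P^Kf .
\]
It therefore suffices to treat $k\le K$ and starting points in $B_1$.

Up to time $K$ both chains then stay in a fixed larger ball, except with probability $e^{-1/\gamma}$. Outside that ball we modify $g$, $\sigma$ and $f$ to make them periodic, and we let $Q=P$. From now on we work on a torus. Fix $\eta=e^{-C/\gamma}$ with $K\eta\le1$.

\paragraph{Comparison over $M$ steps.}
Call $F>0$ \emph{regular} if $\inf F\ge\eta^3\sup F$ and $\gamma^j|\nabla^jF|\le CF$ for $j\le6$. For $\eta\le D\le1/\gamma$ define the convex function
\[
\psi_D(t)=\gamma D+|t|\log(1+|t|/D).
\]

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] If $v$ is measurable and $\inf v\ge\eta^3\sup v>0$, then $\bP v$ is regular.
\item[(b)] If $F$ is regular, then so is $P^JF$, uniformly in $J\le2M$.
\item[(c)] If $|v|\le1$ and $3\le j\le6$, then $\gamma^j|\nabla^j\bP v|\le C\gamma\,\bP\psi_D(v)$.
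\end{enumerate}
\end{lemma}
\begin{proof}
Shift the Gaussian path from $y_k$ to $y_k+\lambda_kh$ for $0\le k\le J$. In (a) and (c) take $J=M$ and $\lambda_k=1-k/M$. In (b) take $\lambda_k=1$. A change of variables gives
\[
P^Jv(x+h)=\E_x\big[v(y_J+\lambda_Jh)e^{\ell(h)}\big],\qquad \ell=\sum_{k<J}\ell_k,
\]
where $\ell_k$ is the logarithm of the ratio of the shifted and unshifted transition densities at step $k$.

Since $|\lambda_{k+1}-\lambda_k|\le\gamma$, we have $|\nabla^j\ell_k(0)|\le C(1+|Z_k|^2)$. Also $\nabla\ell_k(0)$ is a score, so it is a martingale difference. With $T=\gamma\sum_k(1+|Z_k|^2)$ we get $\gamma^j|\nabla^je^\ell(0)|\le C(1+T)^j$. Choose a constant $T_0$ with $\E[(1+T)^6;T>T_0]\le\eta^{10}$. Splitting according to whether $T\le T_0$ proves (a) and (b).

For (c) let $S=1+\sqrt\gamma|\nabla\ell(0)|$. On $\{T\le T_0\}$ we have $S\le C\gamma^{-1/2}$, and $|\nabla^i\ell(0)|\le C\gamma^{-i/2}$ for $i\ge2$. Hence $\gamma^j|\nabla^je^\ell(0)|\le C(\sqrt\gamma S)^3$ there. Bernstein's inequality for martingales gives $\E[e^{cS^2};T\le T_0]\le C$. It remains to apply, with $t=|v|/D$, the inequality
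\[
t\sqrt\gamma S^3\le C\big(t\log(1+t)+\gamma e^{cS^2}\big).
\]
For $t\le1$ the left side is at most $t^2+\gamma S^6$. For $t>1$ and $\sqrt\gamma S^3\le1$ the inequality is clear. In the remaining case $S>\gamma^{-1/6}$, and the left side is at most $CtS^2\le Ct\log(1+t)+CS^2e^{cS^2/4}$.
\end{proof}

\begin{lemma}\label{lem:comp}
If $A$ is a large enough constant, the following hold.
\begin{enumerate}
\item[(a)] For regular $F$ and $J\le2M$, we have $Q^JF\le2P^JF$ and $\|Q^JF-P^JF\|\le C\eps\gamma^{-1}\|F\|$.
\item[(b)] If $F>0$ is an infimum of uniformly regular functions, then $\bQ F\le C\,\bP F$.
\item[(c)] If $|v|\le1$, then $|(\bQ-\bP)\bP v|\le C\eps\,\bP^2\psi_D(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A regular $F$ satisfies $F(x+\gamma z)\le e^{C|z|}F(x)$, and therefore $F\le C\,PF$. Apply closeness to $z\mapsto F(x-\gamma\nabla g(x)+\gamma z)$ to get $|(Q-P)F|\le C\eps\,PF$. Iterating with Lemma~\ref{lem:smooth}(b) proves (a), since $\eps M\to0$.

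In (b), $\log F$ is $C/\gamma$-Lipschitz. So $F$ is comparable to its mollification at scale $\gamma$, which is regular.

For (c), the function $\bP\psi_D(v)$ is regular. Lemma~\ref{lem:smooth}(c) and closeness give $|(Q-P)\bP v|\le C\eps\gamma\,P\bP\psi_D(v)$. By Jensen's inequality and (a),
\[
|(\bQ-\bP)\bP v|\le\sum_{j<M}Q^j\big|(Q-P)\bP P^{M-1-j}v\big|
\le C\eps\gamma\sum_{j<M}Q^j\bP P^{M-j}\psi_D(v)\le C\eps\,\bP^2\psi_D(v).\qedhere
\]
\end{proof}

\paragraph{Variation in time.}
Take $\nu$ from Theorem~\ref{thm:states}, with mass at most $N=\gamma^{-\delta/20}$. The next proof uses a Ritt-type resolvent bound, as in~\cite{nz}, and the zero counting idea of Spijker's lemma~\cite{spijker}.

\begin{lemma}\label{lem:time}
For $0\le v\le1$ and every $y$, we have $\sum_{b\ge0}|\bB^{b+1}v(y)-\bB^bv(y)|\le CN^{11}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the resolvent.} Let $\vartheta=cN^{-2}$ with $c$ small, and let $\beta(\theta)=\vartheta\min(|\theta|,M^{-2})$ for $0<|\theta|\le\pi$. We claim that $\|(e^{i\theta}-P)u\|\ge\beta(\theta)\|u\|$.

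If not, we may assume that $\|u\|=1$ and that $u(x)$ is real and at least $1-\beta(\theta)$ at some point $x$. Then $\operatorname{Re}e^{-ik\theta}P^ku(x)\ge1-(k+1)\beta(\theta)$, so
\[
\E_x|u(y_k)-e^{ik\theta}|^2\le2(k+1)\beta(\theta).
\]
The laws of $y_1$ and $y_2$ have a common part of mass at least $c$. Hence $\theta^2\le C\beta(\theta)\le\vartheta$. For $M^2\le k\le M^2+2\pi/|\theta|$, the right side of the display is at most $17\vartheta$, and the points $e^{ik\theta}$ are $\sqrt\vartheta$-dense in the circle. Markov's inequality and Theorem~\ref{thm:states} give $\nu\{|u-e^{i\alpha}|\le7\sqrt\vartheta\}\ge1/3$ for every $\alpha$. Integrating in $\alpha$ gives $1\le CN\sqrt\vartheta$, a contradiction.

For fixed $\gamma$ the powers of $P$ converge geometrically in norm, by Doeblin's theorem. So $(1-\lambda)(\lambda-P)^{-1}$ is analytic near the unit circle. On the contour $\lambda=(1-\beta(\theta)/2)e^{i\theta}$ we have $\|(\lambda-P)^{-1}\|\le2/\beta(\theta)$. Cauchy's formula gives
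\[
\|P^k(I-P)\|\le\frac C{\vartheta^2k}+\frac{CM^2}\vartheta e^{-\vartheta k/(2M^2)}.
\]
Together with the trivial bound $2$, this yields $\|\bB^b(I-\bB)\|\le N_1/b$ with $N_1=CN^4\log(1/\gamma)$. It follows that $\|\bB^b(I-\bB)^2\|\le CN_1^2/b^2$.

Let $h_b=\bB^b(\bB-I)v(y)$ and $F(z)=\sum_bh_bz^b$. The partial sums of $h_b$ are bounded by $1$. Split the series at $b=1/|1-z|$, compare the first part with $\sum h_b$, and sum the second part by parts. This gives $|F|\le CN_1^2$ on the closed unit disc.

\emph{Step 2: approximation by finite rank.} By Theorem~\ref{thm:states}, $\bB$ is within $1/100$ of a sub-Markov kernel $B_0=k(x,x')\nu(dx')$ with $0\le k\le1$. The inclusion of bounded functions in $L^2(\nu)$ has norm at most $\sqrt N$. On $L^2(\nu)$, $B_0$ has Hilbert--Schmidt norm at most $\sqrt N$. From $L^2(\nu)$ to bounded functions it has norm at most $1$. Truncating the singular value expansion shows that $\bB^2=B_1+B_2$, where $B_1$ has rank at most $CN^2$ and $\|B_2\|\le1/10$.

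Put $\Delta(z)=\det(I-z^2(I-z^2B_2)^{-1}B_1)$. We have $(I-z\bB)^{-1}=(I+z\bB)(I-z^2\bB^2)^{-1}$. Cramer's rule therefore gives $F=G/\Delta$, where $G$ and $\Delta$ are analytic and bounded by $e^{CN^2}$ on $|z|\le2$. Since $\Delta(0)=1$, there is $z_0$ on the unit circle with $|\Delta(z_0)|\ge1$.

\emph{Step 3: counting zeros.} Write $G^*(z)=\overline{G(1/\bar z)}$, and similarly for $\Delta$. For real $t$, the function $G\Delta^*+G^*\Delta-2t\Delta\Delta^*$ is analytic on $1/2\le|z|\le2$. It equals $2|\Delta|^2(\operatorname{Re}F-t)$ on the unit circle. Apply Jensen's formula in the annulus, at $z_0$. For $|t|\le CN_1^2$, the equation $\operatorname{Re}F=t$ then has at most
\[
C\big(N^2+\log_+|\operatorname{Re}F(z_0)-t|^{-1}\big)
\]
solutions on the circle. Integrating in $t$ bounds the variation of $\operatorname{Re}F$ by $CN_1^2N^2$. The same holds for $\operatorname{Im}F$. Hardy's inequality $\sum_{b\ge1}|h_b|\le C\int_{|z|=1}|F'|$ completes the proof.
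\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The function $1+f$ is regular, so Lemma~\ref{lem:comp}(a) covers $k\le2M$. For larger $k\le K$, write $k=IM+J$ with $M\le J<2M$, and put $v=P^{J-M}f$. By the same lemma it suffices to bound $(\bQ^I-\bP^I)\bP v$.

Let $X_i=x_{iM}$ and $u_i=\bP^{I+1-i}v$ for $i\le I+1$. Then
\begin{equation}\label{duh}
(\bQ^I-\bP^I)\bP v(x_0)=\sum_{i<I}\E\big[(\bQ-\bP)\bP u_{i+2}(X_i)\big].
\end{equation}
There may be exponentially many terms. We bound their sum by the total growth of a bounded convex function of $u_i(X_i)$.

\emph{Step 1: the convex functions.} Let $\chi''(z)=1/(|z|+\eta)$, with $\chi(0)=\chi'(0)=0$. For $z\in[0,1]$ put
\[
\phi_{-1}(z)=z^2,\qquad \phi_b(z)=\int\chi(z-\bB^bv(y))\,\nu(dy)\quad(b\ge0).
\]
Let $t_b=I+1-bM$, so that $u_{t_b}=\bB^bv$. Say that $i$ is in block $b$ if $t_{b+1}\le i<t_b$, and then put $\Phi_i=\phi_b+\phi_{b-1}$. The functions $\Phi_i$ and their Lipschitz constants are bounded by $L=CN/\gamma$. Lemma~\ref{lem:time} gives
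\begin{equation}\label{phivar}
\sum_{i<I}\|\Phi_{i+1}-\Phi_i\|\le CLN^{11}.
\end{equation}
Define the gain $\Gamma_i=\bP\Phi_i(u_{i+1})-\Phi_i(u_i)+\eta$.

We also need a local scale. For $i$ in block $0$ put $D_i(x)=1$. For $i$ in block $b\ge1$, let $D_i(x)$ be the least $D\ge\eta$ with
\[
\nu\{|u_{t_{b-1}}-u_i(x)|\le D\}\ge1/4 .
\]
In both cases, writing $z=u_i(x)$ and $D=D_i(x)\le1$, we have
\begin{equation}\label{curv}
\phi_{b-1}''(z+s)\ge\frac c{D+|s|}.
\end{equation}
Put $\mathcal E_i(x)=\bP^2[\psi_D(u_{i+2}-z)](x)$. The function $\phi_{b-1}$ is a summand of both $\Phi_i$ and $\Phi_{i+1}$. Integrating \eqref{curv} twice therefore gives
\begin{equation}\label{Ebound}
\mathcal E_i\le\gamma D_i+C(\Gamma_i+\bP\Gamma_{i+1}).
\end{equation}
The operator $\bQ-\bP$ annihilates constants. So Lemma~\ref{lem:comp}(c) gives, for every Lipschitz function $\omega$,
\begin{equation}\label{err}
|(\bQ-\bP)\bP\omega(u_{i+2})|\le C\eps\Lip(\omega)\,\mathcal E_i .
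\end{equation}
Set $\mathcal E=\sum_{i<I}\E\,\mathcal E_i(X_i)$ and $\mathcal G=\sum_{i<I}\E\,\bP\Gamma_{i+1}(X_i)$.

\emph{Step 2: the total gain.} Let $\Psi_i=\bP\Phi_i(u_{i+1})$. By \eqref{err},
\[
\bQ\Psi_{i+1}\ge\Psi_i+\bP\Gamma_{i+1}-\eta-\|\Phi_{i+1}-\Phi_i\|-C\eps L\mathcal E_i .
\]
Summing along the chain and using \eqref{phivar}, we get
\begin{equation}\label{gain}
\mathcal G\le CL(N^{11}+\eps\mathcal E).
\end{equation}
Moreover, $\Gamma_i$ is the infimum over $z\in[0,1]$ of the regular functions
\[
\bP\big[\Phi_i(u_{i+1})-\Phi_i(z)-\Phi_i'(z)(u_{i+1}-z)+\eta\big].
\]
Lemma~\ref{lem:comp}(b) thus gives
\begin{equation}\label{gain2}
\sum_{i\le I}\E\Gamma_i(X_i)\le C(L+\mathcal G).
\end{equation}

\emph{Step 3: the sum of the local scales.} Fix $i$ in block $b\ge1$, put $t=t_{b-1}$, and condition on $X_i=x$. Note that $M<t-i\le2M$. Suppose that $D=D_i(x)>\eta$. With $z=u_i(x)$, we then have $\nu\{|u_t-z|<D\}\le1/4$.

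Lemma~\ref{lem:comp}(c), used with parameter $\gamma^{-1/2}$, gives $\|(\bQ-\bP)\bP\|\le C\eps\sqrt\gamma$. Hence $\|\bQ^{t-1-i}\bP-\bP^{t-i}\|\to0$. By Theorem~\ref{thm:states}, the law $\bQ^{t-1-i}\bP(x,\cdot)$ gives mass at least $1/2$ to $\{|u_t-z|\ge D\}$.

Take $\omega(s)=\sqrt{D^2+(s-z)^2}-D$. It is $1$-Lipschitz. By \eqref{curv}, $\omega''\le C\Phi_j''$ for $i\le j<t$. Telescoping $\bP\omega(u_{j+1})(X_j)$ as in Step 2, now from above, gives
\[
cD\le\bQ^{t-1-i}\bP\omega(u_t)(x)\le C\Gamma_i(x)+C\sum_{j=i}^{t-2}\E\big[(\bP\Gamma_{j+1}+\eps\mathcal E_j)(X_j)\mid X_i=x\big].
\]
Each $j$ occurs for at most $2M$ values of $i$. Block $0$ and the terms with $D=\eta$ contribute $O(1)$ to $\gamma\sum_iD_i$. Using \eqref{gain2}, we conclude that
\[
\gamma\sum_{i<I}\E D_i(X_i)\le C(L+\mathcal G+\eps\mathcal E).
\]

\emph{Step 4: conclusion.} Combining this with \eqref{Ebound}, \eqref{gain} and \eqref{gain2} gives $\mathcal E\le CL(N^{11}+\eps\mathcal E)$. Since $\eps L\to0$, we get $\mathcal E\le CN^{12}/\gamma\le C\gamma^{-1-\delta}$. By \eqref{err}, the sum \eqref{duh} is at most $C\eps\mathcal E$ in absolute value.
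\end{proof}

\subsection*{Proof of Theorem~\ref{thm:states}}
On the time scale of $\gamma^{-2}$ steps, the noise has order one and the potential is $V=g/\gamma$. Locally we replace $V$ by a Taylor polynomial, whose degree is bounded but whose coefficients are large. We construct functions $\varphi$ for which $\nabla\varphi\cdot\nabla V$ stays moderate. They show first that the process cannot climb, and then that it spreads like a Brownian motion along the valleys.

\paragraph{Facts from semialgebraic geometry.}
Fix a degree $d$. All sets below lie in $\R^{p'}$, with $p'\in\{p,p+1\}$, and are semialgebraic of complexity bounded in terms of $p$ and $d$. The constants in these facts depend only on $p$ and $d$.
\begin{enumerate}
\item[(F1)] A closed set $Y$ of dimension less than $p'$ has a \emph{stratification}. This consists of closed sets $\emptyset\ne S_0\subset\dots\subset S_{p'}=\R^{p'}$ such that $S_{p'-1}$ is the union of $Y$ and a finite set, and $S_j\setminus S_{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Call a vector field \emph{tangent} if it is tangent to these manifolds and vanishes on $S_0$. If $j\ge1$ and $S_{j-1}\subset E\subset S_j$, every $\Lambda$-Lipschitz tangent field on $E$ extends to a $C\Lambda$-Lipschitz tangent field on $\R^{p'}$.
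\item[(F2)] Every set is a union of at most $C$ \emph{pieces} in which any two points $q,q'$ are joined by a path of length at most $C|q-q'|$~\cite{kp}.
\item[(F3)] Hausdorff limits of such sets in a fixed ball are semialgebraic~\cite{ls}. Finitely many semialgebraic sets have a compatible $C^1$ cell decomposition~\cite{dries}. Each cell is a $C^1$ graph, or an open band between graphs, over a cell in the first $p'-1$ coordinates.
\item[(F4)] The part of a $j$-dimensional set in a ball of radius $R$ is covered by $C(R/r)^j$ balls of radius $r\le R$~\cite{yc}.
\end{enumerate}
Fact (F1) is Mostowski's Lipschitz stratification in the form of~\cite[Proposition 1.5]{par}. Its constant is uniform by~\cite[Theorem 1.3.5]{hy}. We have added an isolated point to make $S_0$ nonempty, and used Kirszbraun's theorem off $Y$.

Any point $x_0$ may be added to all the $S_j$. Indeed, extend the field from $E\setminus\{x_0\}$. If $r=\dist(x_0,E\setminus\{x_0\})>0$, multiply the extension by $\min(1,|x-x_0|/r)$.

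Let $\Pi_q$ be the projection on the tangent space at $q\in S_j\setminus S_{j-1}$. Apply (F1) to a field that vanishes on $S_{j-1}$. Every unit tangent vector at $q$ then extends to a tangent field with Lipschitz constant $C/\dist(q,S_{j-1})$. In particular
\begin{equation}\label{w}
\|\Pi_q-\Pi_{q'}\|\le C|q-q'|/\dist(q,S_{j-1})\qquad(q,q'\in S_j\setminus S_{j-1}).
\end{equation}

The next lemma is a quantitative $C^{1,1}$ relative of the $C^1$ construction in~\cite{dl}.
\begin{lemma}\label{lem:grad}
Take a stratification of $\R^p$ with $x_0\in S_0$, and a $\Lambda$-Lipschitz field $\xi$. There is a function $\varphi$ with $\Lip(\nabla\varphi)\le C\Lambda$ such that $\xi-\nabla\varphi$ is tangent.
\end{lemma}
\begin{proof}
Suppose that a Lipschitz field $w$ is tangent on $S_{j-1}$. Then $w^\perp=(I-\Pi)w$ is $C\Lip(w)$-Lipschitz on $S_j$. To see this, subtract a tangent extension of $w|_{S_{j-1}}$. The difference is $O(\Lip(w)\dist(\cdot,S_{j-1}))$, and \eqref{w} applies.

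List $x_0$, the other points of $S_0$, and then the pieces of $S_1\setminus S_0,\dots,S_{p-1}\setminus S_{p-2}$, in this order. Start with $\varphi(x)=\xi(x_0)\cdot x$. Suppose that $w=\xi-\nabla\varphi$ is tangent on the union $E$ of the earlier pieces, and let $Y$ be the next piece. We claim that
\[
|w^\perp(q)\cdot(q'-q)|\le C\Lip(w)|q-q'|^2\qquad(q,q'\in E\cup Y).
\]
This is clear if one of the points lies in $E$, where $w^\perp=0$. If both lie in $Y$, integrate along the path from (F2), to which $w^\perp$ is orthogonal.

By Whitney's $C^{1,1}$ extension theorem, there is $\psi$ with $\nabla\psi=w^\perp$ on $E\cup Y$ and $\Lip(\nabla\psi)\le C\Lip(w)$. Replace $\varphi$ by $\varphi+\psi$. There are at most $C$ steps.
\end{proof}

For a nonconstant polynomial $U$ of degree at most $d$, and $h>0$, define
\[
Y(U,c,h)=\bigcup_{|i|\le2d}\{U=c+ih/d\}\subset\R^p,\qquad
\hat Y(U,h)=\{(x,z):x\in Y(U,z,h)\}\subset\R^{p+1}.
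\]
The second set is a disjoint union of translates of the graph of $U$. A tangent field $(\xi,\beta)$ for its stratification satisfies $\xi\cdot\nabla U=\beta$ on it.

\begin{lemma}\label{lem:test}
Let $x_0\in\R^p$.
\begin{enumerate}
\item[(a)] Let $\xi$ be $\Lambda$-Lipschitz with $\xi\cdot\nabla U=0$ on $Y(U,c,h)$. There is $\varphi$ with $\nabla\varphi(x_0)=\xi(x_0)$ and $\Lip(\nabla\varphi)\le C\Lambda$ such that $|\nabla\varphi\cdot\nabla U|\le C\Lambda h$ on $\{|U-c|\le h\}$.
\item[(b)] Let $(\xi,\beta)$ be $\Lambda$-Lipschitz with $\xi\cdot\nabla U=\beta$ on $\hat Y(U,h)$, and let $(\xi_0,\beta_0)$ be its value at $(x_0,U(x_0))$. There is $\varphi$ with $\nabla\varphi(x_0)=\xi_0$ and $\Lip(\nabla\varphi)\le C\Lambda$ such that
\[
|\nabla\varphi(x)\cdot\nabla U(x)-\beta_0|\le C\big(\Lambda(h+r)+|\xi_0|h/r\big)
\]
whenever $|x-x_0|\le r$ and $|U(x)-U(x_0)|\le h$.
\end{enumerate}
\end{lemma}
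\begin{proof}
In (a) put $\beta_0=0$. In (b) put $c=U(x_0)$ and restrict the field to $z=c$. Take $\varphi$ from Lemma~\ref{lem:grad}, for a stratification of $Y=Y(U,c,h)$. Then $\nabla\varphi\cdot\nabla U=\xi\cdot\nabla U$ on $Y$.

Let $|U(x)-c|\le h$, and choose $\ell$ with $\max_{B(x,\ell)}|U-U(x)|=h$. Markov's inequality for polynomials gives $|\nabla U|\le Ch/\ell$ on this ball. The segment from $x$ to a maximizer therefore meets $Y$ at $d$ points with mutual distances at least $\ell/C$. The function $y\mapsto\nabla\varphi(x)\cdot\nabla U(y)-\beta_0$ is a polynomial of degree less than $d$. Lagrange interpolation at these points gives
\[
|\nabla\varphi(x)\cdot\nabla U(x)-\beta_0|\le C\Lambda h+C\sup_{Y\cap B(x,\ell)}|\xi\cdot\nabla U-\beta_0|.
\]
This proves (a), and it proves (b) when $\ell\le r$. If $\ell>r$, then $|\nabla U|\le Ch/r$ at both $x$ and $x_0$. Since $\beta_0=\xi_0\cdot\nabla U(x_0)$, (b) follows again.
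\end{proof}

\begin{lemma}\label{lem:limit}
Take a family of stratifications as in (F1), an ultrafilter on its index set, and a ball in $\R^{p'}$. The ball has a finite $C^1$ cell decomposition with the following property. If $e$ is tangent to a cell at $q$, there are tangent fields for the stratifications, with a common Lipschitz constant, whose values at $q$ converge to $e$ along the ultrafilter.
\end{lemma}
\begin{proof}
Label the pieces of the sets $S_j\setminus S_{j-1}$, and take their Hausdorff limits in a larger ball. Choose cells compatible with these limits, by (F3). Given a cell, let $j$ be least such that the cell lies in the limit of a piece of $S_j\setminus S_{j-1}$. If $j=0$ the cell is a point.

Otherwise, for $q$ in the cell, $\dist(q,S_{j-1})$ is bounded below along the ultrafilter. Approximate $q$ by points of the piece, and let $T$ be the limit of their tangent spaces. By (F2) and \eqref{w}, we have $\dist(q'-q,T)=O(|q'-q|^2)$ for $q'$ in the cell. Hence $e\in T$. The extension described before \eqref{w} gives the fields.
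\end{proof}

\paragraph{Approximate orbits are slow and do not climb.}
In the next two lemmas $n$ is only an index. Let $U(0)=0$. We define a finite family $\mathcal T_n(U)$ of test functions.

For each integer $\Lambda\le n$, consider the $\Lambda$-Lipschitz tangent fields for a fixed stratification of $Y(U,0,1)$. Among the pairs $(x_0,\xi(x_0))$ of norm at most $n$ that they realize, choose a maximal $1/n$-separated set. Include the corresponding functions from Lemma~\ref{lem:test}(a). Do the same for $\hat Y(U,h)$ with each $h\in\{1,1/2,\dots,1/n\}$, using the data $(x_0,U(x_0),\xi_0,\beta_0)$ and Lemma~\ref{lem:test}(b). The size of $\mathcal T_n(U)$ is bounded independently of $U$, and so is $|\nabla\varphi(0)|+\Lip(\nabla\varphi)$ for its members.

Call a continuous path $(x_t)_{0\le t\le\tau}$ starting at $0$ an \emph{$n$-orbit} if
\begin{equation}\label{orbit}
\Big|\varphi(x_t)-\varphi(x_s)+\int_s^t\nabla\varphi\cdot\nabla U(x_r)\,dr\Big|\le\frac1n\qquad(s<t,\ \varphi\in\mathcal T_n(U)).
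\end{equation}
Write $z_t=U(x_t)$.

\begin{lemma}\label{lem:orbit}
Each statement below holds for all large $n$, uniformly in $U$.
\begin{enumerate}
\item[(a)] No $n$-orbit with $\tau\le1/n$ and $|z|\le1$ reaches the unit sphere.
\item[(b)] Given $\alpha\in(0,1)$ and $C_1$, no $n$-orbit with $\tau=1$ has $z_1\ge1/2$ and, for all $s<t$,
\[
z_t-z_s\le(t-s)^\alpha+1/n,\qquad |x_t-x_s|\le C_1\sqrt{t-s}+1/n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that there are counterexamples $U_n,x^n$ for infinitely many $n$. Take limits along a free ultrafilter on these indices.

(a) For $0<v<1$ let $q(v)$ be the limit of the first point of $x^n$ with norm $v$. Apply Lemma~\ref{lem:limit} to $Y(U_n,0,1)$. Some cell contains uncountably many $q(v)$. It therefore contains a point $q=q(v)$ and other points $q(v_i)\to q$ whose secant directions converge to a unit tangent vector $e$.

We obtain $\varphi_n\in\mathcal T_n(U_n)$ with $\nabla\varphi_n(q)\to e$. Both $\Lip(\nabla\varphi_n)$ and the integrand in \eqref{orbit} are bounded. Since $\tau\to0$, \eqref{orbit} gives $e\cdot(q(v_i)-q)=O(|q(v_i)-q|^2)$, a contradiction.

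(b) Note that $|z^n|\le2$. For $0<v<1/4$ let $t_n(v)$ be the first time that $z^n_t-t/4=v$. Let $t(v)$ and $q(v)$ be the limits of $t_n(v)$ and $(x^n,z^n)_{t_n(v)}$. Call $v$ \emph{good} if $t(\cdot)$ is continuous at $v$ and
\[
\lim_{v'\downarrow v}\ \lim_n\ \operatorname{osc}\{z^n_t:t_n(v)\le t\le t_n(v')\}=0 .
\]
Only countably many $v$ are not good. Indeed, $t(\cdot)$ is monotone. Also, many disjoint intervals with oscillation above a fixed $\epsilon$ would force many upcrossings of one interval of length $\epsilon/2$. Each upcrossing takes time at least $(\epsilon/4)^{1/\alpha}$, so their number is bounded.

Apply Lemma~\ref{lem:limit} to $\hat Y(U_n,h)$, with an ultrafilter that takes the limit first in $n$ and then as $h\to0$. Some cell contains $q(v)$ for uncountably many good $v$. Among these values choose $v$ and a sequence $v_i\downarrow v$. Write $\Delta x,\Delta z,\Delta t$ for the increments from $v$ to $v_i$. They tend to zero. Moreover $\Delta t/4<\Delta z\le(\Delta t)^\alpha$, so $\Delta t>0$.

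We claim that for each vector $(\xi,\beta)$ tangent to the cell at $q(v)$,
\begin{equation}\label{key}
\xi\cdot\Delta x+\beta\,\Delta t=o(|\Delta x|+\Delta t)\qquad(i\to\infty).
\end{equation}
Fix $\epsilon>0$. By Lemma~\ref{lem:limit} there is $h<\epsilon^2$ such that, for almost all $n$, some tangent field has value within $\epsilon$ of $(\xi,\beta)$ at $q(v)$. Its Lipschitz constant does not depend on $\epsilon$. Take the member of $\mathcal T_n(U_n)$ whose data are within $1/n$ of those of this field at $(x^n,z^n)_{t_n(v)}$. Since $v$ is good, for large $i$ Lemma~\ref{lem:test}(b) applies with $r=\sqrt h$ throughout $[t_n(v),t_n(v_i)]$. Passing to the limit in \eqref{orbit} bounds the left side of \eqref{key} by $C\epsilon(|\Delta x|+\Delta t)+C|\Delta x|^2$. This proves the claim.

Suppose that $|\Delta x|\ge c\,\Delta t$ along a subsequence, and let $e$ be a limit of $\Delta x/|\Delta x|$. If the cell is a band, $(e,0)$ is tangent. If it is a graph, $(e,\beta)$ is tangent with $\beta=\lim\Delta z/|\Delta x|\ge0$. Both cases contradict \eqref{key}.

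So $\Delta x=o(\Delta t)$. For a graph this gives $\Delta z=o(\Delta t)$, which is false. For a band, $(0,1)$ is tangent, and \eqref{key} gives $\Delta t=o(\Delta t)$, which is false too.
\end{proof}

\paragraph{The process on the slow time scale.}
Let $H=\gamma^{-\delta}$ with $\delta$ small. We will find $\nu$ of mass at most $H^{C(p)}$. This suffices because $\delta$ is arbitrary.

Place $y_k$ at time $k\gamma^2$, and interpolate as an Euler scheme. We say that an event holds \emph{with overwhelming probability} if it fails with probability $O(\gamma^q)$ for every $q$. With overwhelming probability, the interpolation agrees on $[0,2]$ with a process satisfying
\begin{equation}\label{ito}
dX=(-\nabla V(X)+b_t)\,dt+\sigma_t\,dB_t,\qquad |b_t|\le H,\qquad |\sigma_t-\sigma(X_t)|\le\sqrt\gamma .
\end{equation}
Indeed, one may switch to $b_t=0$ and $\sigma_t=\sigma(X_t)$ at the first violation of these bounds. Our estimates are uniform over the class \eqref{ito}, so they also hold conditionally after stopping times. We apply It\^o's formula to $C^{1,1}$ functions by mollification. The second order term is then $O(\Lip(\nabla\varphi))\,dt$.

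Let $\rho=1/H$ and $d=\lceil1/\delta\rceil+1$. Cover the torus by $CH^p$ balls $B(a,\rho)$. By Taylor's theorem there are nonconstant polynomials $V_a$ of degree at most $d$ with $|V-V_a|+|\nabla V-\nabla V_a|\le1$ on $B(a,10\rho)$.

\begin{lemma}\label{lem:path}
With overwhelming probability, the following hold for all $0\le s<t\le1$.
\begin{enumerate}
\item[(a)] If $h\ge H$, $\operatorname{osc}_{[s,t]}V(X)\le h$ and $h(t-s)\le\rho^3$, then $|X_t-X_s|\le C_1\sqrt{h(t-s)}+\gamma^{20}$.
\item[(b)] $V(X_t)-V(X_s)\le H^9$.
\end{enumerate}
\end{lemma}
\begin{proof}
With overwhelming probability, both $X$ and $V(X)$ have the modulus of continuity $\gamma^{-3}|t-s|^{1/3}$ on $[0,2]$. For $s\le1$, $\gamma^{21}\le r\le\rho^{5/4}$ and $H\le h\le\gamma^{-2}$, choose $a$ with $X_s\in B(a,\rho)$ and put
\[
x_t=\frac{X_{s+tr^2/h}-X_s}r,\qquad U(x)=\frac{V_a(X_s+rx)-V_a(X_s)}h .
\]
On any fixed ball, $x$ has drift $-\nabla U+O(r)$ and noise of size $O(h^{-1/2})$. Condition on the past at time $s$, and fix $n$. By the exponential martingale inequality, $x$ is an $n$-orbit until time $1$ or until it leaves the ball, except with probability $Ce^{-cH}$. Take a union bound over $(s,r,h)\in\gamma^{100}\mathbb Z^3$. By the modulus of continuity, rounding $(s,r,h)$ to this grid changes the rescaled path and the rescaled values of $V$ by $o(1)$.

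For (a) we may assume $h\le C/\gamma$. Apply Lemma~\ref{lem:orbit}(a) with height $2h$ and radius $r=2\sqrt{2nh(t-s)}+\gamma^{20}/2$. It gives $|X_t-X_s|\le2r$.

For (b) let $\alpha=\delta/24$. Suppose that $V(X_t)-V(X_s)\ge H^2(t-s)^\alpha$ for some pair with $0<t-s\le H^{-6}$. The modulus of continuity forces $t-s\ge\gamma^{12}$. Choose such a pair with $t$ minimal. Then equality holds, and $h=H^2(t-s)^\alpha\ge H^{3/2}$.

Rescale with this $h$ and with $r=\sqrt{h(t-s)}$. By minimality, the rescaled value of $V$ goes from $0$ to $1$ and rises by at most $\theta^\alpha$ in any time $\theta$. In particular it stays in $[0,1]$. Together with (a), this contradicts Lemma~\ref{lem:orbit}(b). So $V(X)$ rises by at most $H^2$ in time $H^{-6}$, and (b) follows by summation.
\end{proof}

Put $h_0=H^{p+9}$, $\Omega=2H^4h_0$ and $t_1=H^{-p-5}$.

\begin{lemma}\label{lem:levels}
There is a set $\Sigma$ of at most $CH^p$ real numbers, independent of $X_0$, with the following property. Let $t$ be uniform on $\gamma^2\mathbb Z\cap[0,1)$ and independent of $X$. With probability $1-o(1)$, we have $t\ge t_1$ and there is $c\in\Sigma$ with $|V(X)-c|\le\Omega$ throughout $[t-t_1,t]$.
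\end{lemma}
\begin{proof}
For each $a$, stratify $\hat Y(V_a,6h_0)\cup(\{a\}\times\R)$. Let $\Sigma$ consist of the last coordinates of the points of all the sets $S_0$. Suppose that $R=\dist(c,\Sigma)\ge H^4h_0$. We claim that, from any point of the window $\{|V-c|\le2h_0\}$, the expected time to leave the window is at most $C/R$.

Let $x_0\in B(a,\rho)$ be the starting point. Take a point of the vertical line that is not on $\hat Y$ and has height within $1$ of $V_a(x_0)$. Its distance from $S_0$ is at least $R/2$. So the vector $(0,1)$ at this point extends to a tangent field with Lipschitz constant $C/R$. Lemma~\ref{lem:test}(b), with $r=1$, gives $\varphi$ such that on the part of the window in $B(x_0,\rho)$,
\[
|\nabla\varphi|+\Lip(\nabla\varphi)\le C/R,\qquad \nabla\varphi\cdot\nabla V_a=1+O(h_0/R).
\]
There $\varphi(X)$ has drift at most $-1/2$. Hence, with probability at least $3/4$, $X$ leaves the window or the ball within time $C/R$. By Lemma~\ref{lem:path}(a), it leaves the ball first within this time with probability $o(1)$. Restarting proves the claim.

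Let $c_i=V(X_0)-2ih_0$, and let $\tau_i$ be the first time that $V(X)=c_i$. By Lemma~\ref{lem:path}(b), with overwhelming probability $X$ stays in the window of $c_i$ during $[\tau_i,\tau_{i+1}]\cap[0,1]$. At most $C/\gamma$ indices occur.

Outside the exceptional event, the indices with $\dist(c_i,\Sigma)\ge H^4h_0$ take expected total time at most $C|\Sigma|\log(1/\gamma)/h_0=o(1)$. There are at most $CH^{p+4}$ other indices. Removing an initial segment of length $t_1$ from each of their intervals removes time $o(1)$. Passing to the time grid changes these fractions by $O(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Fix $a$, $c\in\Sigma$ and $t\in[t_1,1]$, and stratify $Y(V_a,c,2\Omega)$. For $y\in B(a,\rho)$, let $r_j$ be $\dist(y,S_j)$ truncated to the interval $[\gamma^2,\rho]$. Thus $r_0\ge\dots\ge r_p=\gamma^2$. Define
\[
q(s,r)=\Pb\big(|X_s-y|\le r,\ \ |V(X)-c|\le\Omega\text{ on }[t-t_1,s]\big).
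\]
We will show that
\begin{equation}\label{dens}
q(t,\gamma^2)\le\Omega^{C(p)}\prod_{j=1}^p(r_j/r_{j-1})^j .
\end{equation}

\emph{Step 1: passing from $r_j$ to $r_{j-1}$.} If $r_j>r_{j-1}/\Omega^3$, then trivially
\[
q(s,r_j)\le(\Omega^3r_j/r_{j-1})^j\,q(s,r_{j-1}).
\]
Otherwise there is $y'\in S_j$ with $|y-y'|\le r_j$ and $\dist(y',S_{j-1})\ge r_{j-1}/2$. Extend an orthonormal tangent basis at $y'$ and apply Lemma~\ref{lem:test}(a). After a bounded linear change we obtain $\varphi:\R^p\to\R^j$ with $D\varphi\,\sigma^2D\varphi^{\mathsf T}=I$ at $y'$.

Let $s_j=r_{j-1}^2/\Omega^4$. As long as $|X-y|\le r_{j-1}/\Omega$ and $|V(X)-c|\le\Omega$, the process $\varphi(X)$ has covariance $I+O(1/\Omega)$ and drift $O(\Omega/r_{j-1})=O(1/(\Omega\sqrt{s_j}))$. For $s-s_j\le s'\le s$ put $w=s-s'+r_j^2\le2s_j$. It\^o's formula shows that, for suitable constants $C',C''$,
\[
w^{-j/2+C''/\Omega}\exp\Big(-\frac{|\varphi(X_{s'})-\varphi(y)|^2}{2(1+C'/\Omega)w}\Big)
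\]
is a supermartingale until one of the two conditions fails.

On the event defining $q(s,r_j)$, both conditions hold throughout $[s-s_j,s]$, by Lemma~\ref{lem:path}(a), apart from the exceptional event of that lemma. Since $\gamma^{-C/\Omega}\le2$, we get
\[
q(s,r_j)\le C(\Omega^2r_j/r_{j-1})^j\,q(s-s_j,r_{j-1})+\gamma^{10p^2}.
\]
Apply these bounds for $j=p,\dots,1$. We have $\sum_js_j\le t_1$, and the product in \eqref{dens} is at least $\gamma^{2p}$. This proves \eqref{dens}.

\emph{Step 2: summation.} Let $\mathcal N$ be a maximal $\gamma^2$-separated subset of the torus. Group the points of $\mathcal N\cap B(a,\rho)$ by the dyadic sizes of $r_0,\dots,r_{p-1}$. There are at most $C\log^p(1/\gamma)$ groups. Each group is covered by $C$ balls of radius $Cr_0$. By (F4), its part in a ball of radius $Cr_{j-1}$ is covered by $C(r_{j-1}/r_j)^j$ balls of radius $Cr_j$. So a group has at most $C\prod_j(r_{j-1}/r_j)^j$ points.

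Give each $y\in\mathcal N$ a mass equal to the right side of \eqref{dens}, summed over $c\in\Sigma$ and over the balls $B(a,\rho)$ that contain $y$. The resulting measure $\nu_0$ has mass at most $H^{C(p)}$, and it does not depend on the starting point.

\emph{Step 3: the measure $\nu$.} Let $k_0=\lceil\gamma^{-2}\rceil$ and $\nu=k_0^{-1}\sum_{k<k_0}\nu_0P^{k_0-k}$. We have
\[
P^{k_0}(x,\cdot)=\frac1{k_0}\sum_{k<k_0}\E_xP^{k_0-k}(y_k,\cdot).
\]
Replacing $y_k$ by the nearest point of $\mathcal N$ changes the next Gaussian step by $O(\gamma)$ in total variation. By Lemma~\ref{lem:levels} and \eqref{dens}, the right side is therefore at most $\nu$ plus a measure of mass $o(1)$. For $k>k_0$, the law $P^k(x,\cdot)$ is a mixture of the laws $P^{k_0}(x',\cdot)$, so the same bound holds.
\end{proof}

\subsection*{Proof for the Non-Universal Regime}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
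\emph{Step 1: the data.} Let $u$ be a standardized Bernoulli$(1/10)$ variable. Its third and fourth cumulants $c_3,c_4$ are positive. Take $l(x,u)=g(x)-xu$. The error $\zeta=\sum_iw_iu_i$ has third cumulant $c_3\E\mu_3$ and fourth cumulant $c_4\E\mu_4+3\operatorname{Var}\mu_2$. The sum of their absolute values is comparable to $\kappa$.

Theorem~\ref{thm:one}, with $A$ small, gives $\Lambda(\theta):=\log\E e^{\theta\zeta}=\theta^2/(2m)+O(\kappa|\theta|^3)$ on a fixed complex disc. Let $\Theta$ be the inverse of $\theta\mapsto\Lambda(\theta)/\theta$ near $0$. For Gaussian SGD the corresponding function is $2ms$. The functions
\[
\omega_\gamma(s)=(\Theta(s)-2ms)/\kappa
\]
are analytic and $O(|s|^2)$ on a fixed disc. By the formulas for the cumulants, their coefficients of $s^2$ and $s^3$ cannot both tend to zero. Along a subsequence they converge to a function $\omega$ that vanishes to order exactly $j\in\{2,3\}$.

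\emph{Step 2: the objective.} Take a smooth double well $G$ whose only critical points are minima at $\pm1$ and a maximum at $0$. Choose it so that $|G'|=1$ outside $[-2,2]$, $G(1)=G(-1)$, and $\int_{-1}^1(G')^3\ne0$. For a small fixed $s_0>0$ put $g_0=s_0G$. Then $I=\int_{-1}^1\omega(g_0')$ satisfies $|I|\asymp s_0^j$.

Let $g_1'$ be a smooth bump of integral $1$ with support in $(0,1)$. Set $g=g_0+\beta g_1$ with $\beta=-\kappa I/(4m)$. Since $|\beta|\le Cs_0^2$, the function $g'$ has the same signs as $G'$.

Put $S(x)=\int_0^x\Theta(g')$. For Gaussian SGD, $S(1)-S(-1)=2m\beta=-\kappa I/2$. For M-SGD,
\[
S(1)-S(-1)=2m\beta+\kappa\int_{-1}^1\omega_\gamma(g')=\kappa I\big(\tfrac12+O(s_0)+o(1)\big).
\]
These two numbers have opposite signs and size at least $c\kappa$.

\emph{Step 3: the smaller value of $S$ is selected.} Consider the chain for which $S(-1)-S(1)\ge c\kappa$, and call its kernel $Q$. Let $h(x)=\int_0^xe^{S(y)/\gamma+C_2y}\,dy$. Fix $x$, and put $\xi=\zeta-g'(x)$ and $\theta=S'(x)$. The definition of $\Theta$ gives $\E\int_0^\xi e^{\theta t}dt=0$, also when $\theta=0$. The derivative of this expectation in $\theta$ is at least $c$. Moreover
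\[
(Qh-h)(x)=\gamma h'(x)\,\E\int_0^\xi e^{(\theta+C_2\gamma)t+r(t)}\,dt,\qquad |r(t)|\le C\min(\gamma t^2,s_0|t|).
\]
For small $s_0$, the term $r$ changes the expectation by $O(\gamma)$. So $Qh-h\ge\gamma^2h'$ if $C_2$ is large.

Let $\bar h(x)=h(\min(x,1))$. A step that crosses $1$ stays within $\gamma|\xi|$ of $1$, and $h'\le h'(1)e^{Cs_0|\xi|}$ there. Hence
\[
Q\bar h-\bar h\ge\gamma^2h'\,1_{\{x<1\}}-C\gamma h'(1).
\]
There is a fixed $x_*\in(0,1)$ with $S\ge S(-1)$ on $(-\infty,x_*]$. Since $S$ grows linearly at $-\infty$, we have $h'\ge ce^{S(-1)/\gamma}$ on this half line. The function $\bar h$ is bounded above. Summing along the chain therefore gives
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}Q^k\big(0,(-\infty,x_*]\big)\le C\gamma^{-1}e^{-c\kappa/\gamma}\to0 .
\]
By reflection, and after decreasing $x_*$ if necessary, the other chain spends a fraction $o(1)$ of its time in $[-x_*,\infty)$. So there is an iteration at which, with probability $1-o(1)$, one chain lies above $x_*$ and the other lies below $-x_*$. At that iteration $d_\gamma(x_k,y_k)=1-o(1)$.
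\end{proof}
\end{document}
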